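# Optimality conditions in composite semi-infinite optimization by a single separation

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the necessary optimality conditions of Dentcheva and Ruszczyński for composite semi-infinite problems over a convex subset of a Banach space, under their differential constraint qualification. As in their theorem, the index set is compact, the outer functions are convex and jointly continuous, and the inner constraint mapping takes values in a separable space. The inner mappings need only be Gâteaux differentiable at the solution, and no global Lipschitz condition is imposed. One separation of two convex sets produces the multiplier measure together with the subgradients. The only other tools are the Riesz and Radon–Nikodym theorems.

**Keywords:** semi-infinite optimization, composite optimization, Lagrange multipliers, separation, stochastic dominance.

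## 1. Introduction

Throughout, $\mathscr X$, $\mathscr Y$ and $\mathscr Z$ are real Banach spaces, $\mathscr Y$ is separable, and $T$ is a nonempty compact Hausdorff space. Given $F:\mathscr X\to\mathscr Z$, $H:\mathscr X\to\mathscr Y$ and a convex set $X_0\subset\mathscr X$, we study the problem

$$\min\ \varphi(F(x)) \tag{1}$$

$$\text{s.t. }\ G(H(x),t)\le 0\quad\text{for all } t\in T, \tag{2}$$

$$x\in X_0. \tag{3}$$

The function $\varphi:\mathscr Z\to\mathbb R$ is continuous and convex. The function $G:\mathscr Y\times T\to\mathbb R$ is jointly continuous, and convex in its first argument. Of $F$ and $H$ we require Gâteaux differentiability at the point $\hat x$ under consideration: there is a bounded linear operator $F'(\hat x)$ such that, in norm,

$$\lim_{\tau\downarrow0}\frac{F(\hat x+\tau d)-F(\hat x)}{\tau}=F'(\hat x)d\quad\text{for all } d\in\mathscr X,$$

and likewise for $H$.

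The model originates in optimization under stochastic dominance constraints (Dentcheva and Ruszczyński, 2003). There $\mathscr Y=\mathscr L_1(\Omega,\mathscr F,P)$, $T=[a,b]$, and a random outcome $Y$ is compared with a benchmark $Y_0\in\mathscr Y$ through the nonsmooth function

$$G(Y,t)=\mathbb E[\max(0,t-Y)]-\mathbb E[\max(0,t-Y_0)]. \tag{4}$$

The main result of Dentcheva and Ruszczyński (2007, Theorem 4) is a multiplier rule for (1)–(3), stated for continuously Fréchet differentiable $F$ and $H$ and for functions $G(\cdot,t)$ with a common Lipschitz constant. Their proof first computes the tangent cone to the feasible set, using a formula for the directional derivative of a maximum. It then passes to a convex approximation, verifies Slater's condition, and applies a convex multiplier theorem. Finally, it subdifferentiates the Lagrangian by the sum rule, the chain rule, and the interchange theorem for convex integrals in Castaing and Valadier (1977). One could start instead from an integral formula for the subgradients of a maximum (Ioffe and Levin, 1972; Clarke, 1983, Theorem 2.8.2), but most of the work would then lie in that formula.

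Our purpose is to prove the rule, Theorem 2 below, without any of these steps. We let the first argument of $G$ depend on $t$, and consider the pairs of continuous functions $(v,g)$ with $G(v(t),t)<g(t)$ on $T$. The product of this set with the strict epigraph of $\varphi$ is open and convex. Because it is open, linearization needs neither a remainder estimate nor a constraint qualification. Because $v$ may vary with $t$, a separating functional already contains the subgradients of the individual functions $G(\cdot,t)$, as densities with respect to the multiplier. The constraint qualification is used once, at the end, to show that one number is positive.

The ingredients are classical, and our contribution is to combine them in one separation. For the derivation of Fritz John conditions by separation, followed by the exclusion of a zero objective multiplier, see Pourciau (1980). Blot (2016) and Yilmaz (2020) use Gâteaux derivatives for finitely many inequalities, and Bachir and Blot (2023) treat infinite families of equi-Gâteaux differentiable constraints. The idea of replacing vectors by functions of $t$, and of recovering a measurable family of functionals from densities, comes from the usual proof of the disintegration theorem of Strassen (1965, Theorem 1). We carry out this part in full.

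## 2. Optimality conditions. The Fritz John form

We write $\mathscr C(T)$ and $\mathscr C(T,\mathscr Y)$ for the spaces of continuous real and $\mathscr Y$-valued functions on $T$ with the supremum norm. Numbers and elements of $\mathscr Y$ are identified with constant functions. The set of finite nonnegative regular Borel measures on $T$ is $\mathscr M_+(T)$. For a feasible point $\hat x$ we put

$$I_0(\hat x)=\{t\in T: G(H(\hat x),t)=0\},$$

$$N_{X_0}(\hat x)=\{x^*\in\mathscr X^*:\langle x^*,x-\hat x\rangle\le0\ \text{ for all } x\in X_0\}.$$

The symbol $\partial$ stands for the subdifferential of convex analysis, taken in the first argument in the case of $G$.

Integrals of subdifferentials have their usual weak\* meaning. For $\mu\in\mathscr M_+(T)$, a functional $y^*\in\mathscr Y^*$ belongs to $\int_T\partial G(y,t)\,\mu(dt)$ if there is a mapping $\lambda:T\to\mathscr Y^*$ such that $\lambda(t)\in\partial G(y,t)$ for $\mu$-almost all $t$ and, for each $w\in\mathscr Y$, the function $\langle\lambda(\cdot),w\rangle$ is $\mu$-integrable with integral $\langle y^*,w\rangle$. Every such $y^*$ satisfies

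$$\langle y^*,w-y\rangle\le\int_T\big[G(w,t)-G(y,t)\big]\,\mu(dt),\qquad w\in\mathscr Y. \tag{5}$$

We rely on three textbook theorems.

* *Separation* (Rudin, 1991, Theorem 3.4). If $U$ and $V$ are disjoint nonempty convex sets in a real normed space and $U$ is open, then for some continuous linear functional $\Lambda$ and some number $c$ we have $\Lambda<c$ on $U$ and $\Lambda\ge c$ on $V$.
* *Riesz* (Rudin, 1987, Theorems 2.14 and 6.19). A continuous linear functional on $\mathscr C(T)$ is represented by a unique finite signed regular Borel measure. The measure is nonnegative if the functional is nonnegative on nonnegative functions.
* *Radon–Nikodym* (Rudin, 1987, Theorem 6.10). A finite signed measure that is absolutely continuous with respect to a finite nonnegative measure $\mu$ has a $\mu$-integrable density, unique up to a $\mu$-null set.

THEOREM 1 *Under the assumptions of Section 1, let $\hat x$ be a local minimum of* (1)–(3). *Then one can find $\alpha\ge0$, a measure $\mu\in\mathscr M_+(T)$ concentrated on $I_0(\hat x)$, and functionals*

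$$s\in\partial(\alpha\varphi)(F(\hat x)),\qquad y^*\in\int_T\partial G(H(\hat x),t)\,\mu(dt),$$

*such that $\alpha+\mu(T)>0$ and*

$$\langle s,F'(\hat x)(x-\hat x)\rangle+\langle y^*,H'(\hat x)(x-\hat x)\rangle\ge0\quad\text{for all } x\in X_0. \tag{6}$$

*Proof.* After translating the three spaces and subtracting a constant from $\varphi$, we have $\hat x=0$, $F(0)=0$, $H(0)=0$ and $\varphi(0)=0$. Put $A=F'(0)$ and $B=H'(0)$. Feasibility gives $G(0,t)\le0$, so by convexity

$$\varphi(\tau z)\le\tau\varphi(z),\qquad G(\tau y,t)\le\tau G(y,t)\qquad\text{for } 0\le\tau\le1. \tag{7}$$

*Step 1. Two disjoint convex sets.* In $\mathscr Z\times\mathbb R\times\mathscr C(T,\mathscr Y)\times\mathscr C(T)$ consider the convex sets

$$U=\{(z,r,v,g):\ \varphi(z)<r,\ \ G(v(t),t)<g(t)\text{ for all }t\in T\},$$

$$V=\{(Ax,0,Bx,0):\ x\in X_0\}.$$

We have $(0,1,0,1)\in U$ and $0\in V$. By (7), $\tau U\subset U$ for $0<\tau\le1$.

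The set $U$ is open. Its first inequality is an open condition because $\varphi$ is continuous. If $(v,g)$ satisfies the second, then the open set

$$\{(y,\eta,t)\in\mathscr Y\times\mathbb R\times T:\ G(v(t)+y,t)<g(t)+\eta\}$$

contains $\{0\}\times\{0\}\times T$. Since $T$ is compact, for some $\varepsilon>0$ it contains all $(y,\eta,t)$ with $\|y\|<\varepsilon$ and $|\eta|<\varepsilon$.

Suppose that $(Ax,0,Bx,0)\in U$ for some $x\in X_0$. This point is the limit of $\tau^{-1}(F(\tau x),0,H(\tau x),0)$ as $\tau\downarrow0$. Hence, for all small $\tau>0$,

$$(F(\tau x),0,H(\tau x),0)\in\tau U\subset U.$$

This says that the points $\tau x\in X_0$ are feasible and have negative objective value, contrary to the local minimality of $0$. Thus $U\cap V=\emptyset$.

*Step 2. The multipliers.* Separate $U$ from $V$ by $\Lambda$ and $c$. The origin lies in $V$ and in the closure of $U$, so $c=0$. Write

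$$\Lambda(z,r,v,g)=\langle s,z\rangle-\alpha r+\ell(v)-m(g),$$

with $s\in\mathscr Z^*$, $\alpha\in\mathbb R$, $\ell\in\mathscr C(T,\mathscr Y)^*$ and $m\in\mathscr C(T)^*$. Let $y^*\in\mathscr Y^*$ be the restriction of $\ell$ to constant functions. The inequality $\Lambda\ge0$ on $V$ is (6), and $\Lambda(0,1,0,1)<0$ reads $\alpha+m(1)>0$.

A point satisfying the nonstrict versions of the inequalities defining $U$ moves into $U$ when any $\varepsilon>0$ is added to $r$ and $g$. Therefore $\Lambda\le0$ at such points. Taking first $(v,g)=(0,0)$ and then $(z,r)=(0,0)$, we get

$$\langle s,z\rangle\le\alpha r\quad\text{whenever }\varphi(z)\le r, \tag{8}$$

$$\ell(v)\le m(g)\quad\text{whenever }G(v(t),t)\le g(t)\text{ for all }t\in T. \tag{9}$$

In (8), the choice $(z,r)=(0,1)$ gives $\alpha\ge0$, and $r=\varphi(z)$ gives $s\in\partial(\alpha\varphi)(0)$. In (9), the choice $v=0$ gives $m(g)\ge0$ for every $g\ge G(0,\cdot)$. This covers all $g\ge0$, so $m$ is represented by a measure $\mu\in\mathscr M_+(T)$, with $\mu(T)=m(1)$. It also covers the nonpositive function $G(0,\cdot)$, which must then vanish $\mu$-almost everywhere. So $\mu$ is concentrated on $I_0(0)$.

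*Step 3. The subgradients.* It remains to show that $y^*\in\int_T\partial G(0,t)\,\mu(dt)$. Let $y\in\mathscr Y$ and $h\in\mathscr C(T)$, $0\le h\le1$. By (7), we may use $v(t)=h(t)y$ and $g(t)=h(t)G(y,t)$ in (9). Doing the same for $-y$, we obtain

$$-\int_T h(t)G(-y,t)\,\mu(dt)\le\ell(hy)\le\int_T h(t)G(y,t)\,\mu(dt).$$

By scaling, this holds for all continuous $h\ge0$. The Riesz measure of the functional $h\mapsto\ell(hy)$ thus lies between the regular measures $-G(-y,\cdot)\mu$ and $G(y,\cdot)\mu$. Consequently it has a Borel density $\lambda_y$ with respect to $\mu$, and

$$\lambda_y(t)\le G(y,t)\ \ \mu\text{-a.e.},\qquad \int_T\lambda_y(t)\,\mu(dt)=\langle y^*,y\rangle. \tag{10}$$

By uniqueness of the measure and of its density, $y\mapsto\lambda_y$ is linear as a mapping into $\mathscr L_1(\mu)$.

Let $D$ be the rational linear span of a countable dense subset of $\mathscr Y$. Since $D$ is countable, there is a single $\mu$-null Borel set $N$ such that, for $t\notin N$, we have $G(0,t)=0$ and the function $y\mapsto\lambda_y(t)$ on $D$ is $\mathbb Q$-linear and bounded above by $G(\cdot,t)$.

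As $(0,1,0,1)$ is an interior point of $U$, there is $\rho>0$ with $G(y,t)<1$ for $\|y\|\le\rho$ and all $t$. For $t\notin N$, $y\in D$ and rational $q>\|y\|/\rho$, it follows that

$$\pm\lambda_y(t)=q\,\lambda_{\pm y/q}(t)\le q\,G(\pm y/q,t)<q.$$

Hence $|\lambda_y(t)|\le\|y\|/\rho$, and $y\mapsto\lambda_y(t)$ extends by continuity from $D$ to a functional $\lambda(t)\in\mathscr Y^*$ of norm at most $1/\rho$. The extension is still bounded above by the continuous function $G(\cdot,t)$. Since $G(0,t)=0$, this means that $\lambda(t)\in\partial G(0,t)$.

Set $\lambda=0$ on $N$. For $y\in D$, the function $\langle\lambda(\cdot),y\rangle$ is Borel and has integral $\langle y^*,y\rangle$, by (10). Both properties pass to every $y\in\mathscr Y$ by taking a sequence in $D$ converging to $y$ and using bounded convergence. ■

## 3. The regular case

To make $\alpha$ positive we use the condition of Dentcheva and Ruszczyński (2007, Definition 2).

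DEFINITION 1 *The* differential constraint qualification *holds at a feasible point $\hat x$ if, for some $x_{\mathrm S}\in X_0$ and $\delta>0$,*

$$\langle\lambda,H'(\hat x)(x_{\mathrm S}-\hat x)\rangle\le-\delta\quad\text{for all } t\in I_0(\hat x)\text{ and }\lambda\in\partial G(H(\hat x),t). \tag{11}$$

The next statement contains their Theorem 4.

THEOREM 2 *Under the assumptions of Section 1, let $\hat x$ be a local minimum of* (1)–(3) *at which the differential constraint qualification holds. Then some $\hat\mu\in\mathscr M_+(T)$ satisfies*

$$0\in[F'(\hat x)]^*\partial\varphi(F(\hat x))+[H'(\hat x)]^*\int_T\partial G(H(\hat x),t)\,\hat\mu(dt)+N_{X_0}(\hat x), \tag{12}$$

$$\int_T G(H(\hat x),t)\,\hat\mu(dt)=0. \tag{13}$$

*Proof.* Take $\alpha,\mu,s,y^*$ from Theorem 1, and let $\lambda(\cdot)$ be a selection of subgradients with integral $y^*$. If $\alpha=0$, then $s=0$ and $\mu(T)>0$. Since $\mu$ is concentrated on $I_0(\hat x)$, inequalities (6) and (11) give the contradiction

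$$0\le\int_T\langle\lambda(t),H'(\hat x)(x_{\mathrm S}-\hat x)\rangle\,\mu(dt)\le-\delta\mu(T)<0.$$

So $\alpha>0$, and we put $\hat\mu=\mu/\alpha$. Then $s/\alpha\in\partial\varphi(F(\hat x))$, the $\hat\mu$-integral of $\lambda(\cdot)$ is $y^*/\alpha$, and (6) divided by $\alpha$ yields (12). Equation (13) holds because $\hat\mu$ is concentrated on $I_0(\hat x)$. ■

The conditions for convex problems (Dentcheva and Ruszczyński, 2007, Theorem 1), on which the original proof was built, now follow as a special case.

COROLLARY 1 *Suppose in addition to the assumptions of Section 1 that $F$ and $H$ are continuous and affine, and that $\max_{t\in T}G(H(\tilde x),t)<0$ for some $\tilde x\in X_0$. A feasible point $\hat x$ is then optimal if and only if* (12) *and* (13) *hold for some $\hat\mu\in\mathscr M_+(T)$.*

*Proof.* For $t\in I_0(\hat x)$ and $\lambda\in\partial G(H(\hat x),t)$, the subgradient inequality gives $\langle\lambda,H'(\hat x)(\tilde x-\hat x)\rangle\le G(H(\tilde x),t)$. Thus (11) holds with $x_{\mathrm S}=\tilde x$, and Theorem 2 gives necessity.

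For sufficiency, let $s\in\partial\varphi(F(\hat x))$ and $y^*\in\int_T\partial G(H(\hat x),t)\,\hat\mu(dt)$ realize (12). For every feasible $x$, relations (12), (5) and (13) give

$$\begin{aligned}\varphi(F(x))-\varphi(F(\hat x))&\ge\langle s,F(x)-F(\hat x)\rangle\ge-\langle y^*,H(x)-H(\hat x)\rangle\\&\ge-\int_T G(H(x),t)\,\hat\mu(dt)\ge0.\qquad ■\end{aligned}$$

## 4. Application to stochastic dominance constraints

Let $T=[a,b]$, let $\mathscr Y=\mathscr L_1(\Omega,\mathscr F,P)$ be separable, and let $G$ be given by (4). This function is convex in $Y$. It is jointly continuous, because

$$|G(Y,t)-G(Y',t')|\le\|Y-Y'\|_1+2|t-t'|.$$

Following Dentcheva and Ruszczyński (2003), we turn the multiplier into a utility function. For concave $u$, the symbol $\partial u$ denotes the superdifferential.

THEOREM 3 *In this setting, suppose that $\hat x$ satisfies the assumptions of Theorem 2, and put $\hat Y=H(\hat x)$. Then there are a concave nondecreasing function $\hat u:\mathbb R\to\mathbb R$, affine on $(-\infty,a]$ and zero on $[b,\infty)$, and a random variable $\theta\in\mathscr L_\infty(\Omega,\mathscr F,P)$ with $\theta\in\partial\hat u(\hat Y)$ almost surely, such that*

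$$0\in[F'(\hat x)]^*\partial\varphi(F(\hat x))-[H'(\hat x)]^*\theta+N_{X_0}(\hat x), \tag{14}$$

$$\mathbb E[\hat u(\hat Y)]=\mathbb E[\hat u(Y_0)]. \tag{15}$$

*Proof.* Take $\hat\mu$ from Theorem 2 and an element $y^*\in\mathscr Y^*=\mathscr L_\infty(\Omega,\mathscr F,P)$ of the integral that realizes (12). Define

$$\hat u(\eta)=-\int_T\max(0,t-\eta)\,\hat\mu(dt),\qquad\theta=-y^*.$$

The function $\hat u$ has the stated shape, and (14) holds. By Fubini's theorem,

$$\int_T G(Y,t)\,\hat\mu(dt)=\mathbb E[\hat u(Y_0)]-\mathbb E[\hat u(Y)],\qquad Y\in\mathscr Y.$$

Hence (13) becomes (15), and (5) becomes

$$\mathbb E[\hat u(Y)-\hat u(\hat Y)]\le\mathbb E[\theta(Y-\hat Y)].$$

Substitute $Y=\hat Y+q\mathbf 1_S$ with $q$ rational and $S\in\mathscr F$ arbitrary. It follows that, almost surely, $\hat u(\hat Y+q)-\hat u(\hat Y)\le q\theta$ for all rational $q$. Since $\hat u$ is continuous, $\theta\in\partial\hat u(\hat Y)$ almost surely. ■

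This is the counterpart of Theorem 5 of Dentcheva and Ruszczyński (2007). We have written the constraint term as the functional $d\mapsto\mathbb E[\theta\,H'(\hat x)d]$, and we allow $\hat u=0$, which occurs when no constraint is active.
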